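# Secure Planning Under Fluent-Dependent Costs: Tight Bounds on the Length of Cheapest Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

The planning language $\mathcal{K}^c$ combines secure (conformant) plans with action costs. Its authors proposed, as further extensions, costs that depend on fluents and costs with priority levels. We study both extensions for nonnegative costs, charging a plan with its most expensive trajectory and placing no limit on plan length. With ordinary action costs, a solvable problem with $n$ states has a cheapest secure plan of fewer than $2^n$ steps. We show that with fluent-dependent costs and $m\ge2$ actions, the worst-case length of a shortest cheapest plan is $2^{(mn)^{\Theta(n)}}$. The upper bound holds however large the costs are. For a fixed number $k$ of levels and costs at most $W$, the worst-case length is $2^{\Theta(n^k(n+\log W))}$. Furthermore, for explicitly given state spaces with the number of levels part of the input, admissible planning is PSPACE-complete, whereas finding the first action of a cheapest plan is EXPSPACE-complete. Optimal planning is thus provably harder than admissible planning, and levels cannot be compiled into ordinary costs of polynomial size.

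## 1. Introduction

Eiter, Faber, Leone, Pfeifer, and Polleres (2003) introduced the language $\mathcal{K}^c$, in which one can ask for plans that are both cheap and *secure*, i.e., successful for every initial state and every outcome of the actions. Among their optimality criteria is criterion ($\gamma$), which selects a shortest plan among the cheapest ones. Their treatment rests on three tools: an upper bound on the plan length, a scaling of costs that merges two criteria into one, and a binary search that reduces optimal planning to *admissible* planning, i.e., planning within a given budget.

In their outlook, they suggest letting fluents contribute to action costs, and allowing several cost levels. They point out that the trajectories of one plan may then differ in cost. For a secure plan, which is meant to give a guarantee, it is natural to charge the worst trajectory. In this paper, we adopt this reading and determine how far the three tools carry over when plan length is unrestricted. Costs are nonnegative throughout, $n$ is the number of states, and $m$ is the number of actions. Our contributions are the following.

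- We prove that a shortest cheapest secure plan has fewer than $2^{(mn)^{4n}}$ steps, regardless of the size of the costs and the number of levels. The proof applies Menger's theorem to the trajectories of a plan.

- We construct problems with one cost level in which every cheapest secure plan has $2^{(mn)^{\Omega(n)}}$ steps, for all $m\ge2$. With ordinary action costs, the bound is $2^n$. Our examples use very large costs, and necessarily so: for fixed $k\ge1$, with $k$ levels and costs at most $W$, the worst-case length is $2^{\Theta(n^k(n+\log W))}$. Already for one level and costs $0$ and $1$, this is $2^{\Theta(n^2)}$.

- We show that for explicitly given problems with arbitrarily many levels, admissible planning is PSPACE-complete while optimal planning is EXPSPACE-complete. Neither binary search nor cost scaling can therefore work in polynomial space. The gap disappears if the number of levels or the number of states is fixed.

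Section 2 recalls secure planning, and Section 3 adds costs. Section 4 states the length bounds and proves the upper bounds. The lower bounds are derived in Section 5 from a transformation of counter programs, which Section 6 reuses for the complexity results. We discuss related work in Section 7 and conclude in Section 8. The Appendix reduces the number of actions to two.

## 2. Short Review of Secure Planning

We work directly with transition systems. A *planning problem* has a finite set $Q$ of states, a finite set $\Sigma$ of actions, transitions $\Delta\subseteq Q\times\Sigma\times Q$, a nonempty set $I\subseteq Q$ of initial states, and a set $G\subseteq Q$ of goal states. We let $n=|Q|$ and $m=|\Sigma|$. An action $a$ is *executable* in $p$ if some $(p,a,q)$ is in $\Delta$.

**Plans.** A *trajectory* for $w=a_1\cdots a_\ell$ is a sequence $q_0,\dots,q_\ell$ with $q_0\in I$ and $(q_{i-1},a_i,q_i)\in\Delta$ for all $i$. Let $S_i$ be the set of last states of the trajectories for $a_1\cdots a_i$. We call these states *occupied* at position $i$. The word $w$ is a *secure plan* if each $a_i$ is executable in all states of $S_{i-1}$, and $S_\ell\subseteq G$. A problem is *solvable* if it has a secure plan.

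**Relation to $\mathcal{K}$.** A ground program in $\mathcal{K}$, the language underlying $\mathcal{K}^c$, defines such a problem, with action sets in the role of actions. Conversely, every such problem can be written as a $\mathcal{K}$ program of polynomial size with $O(\log n)$ fluents. States are coded in binary by `total` fluents, and `forbidden` statements exclude wrong initial states, wrong transitions, and steps that do not consist of exactly one action.

Logarithms are to base 2.

## 3. Actions with Fluent-Dependent Costs

### 3.1 Semantics

**Definition 3.1** *A problem $\mathcal{P}$ with $k\ge0$ levels assigns a cost $c(p,a,q)\in\mathbb{N}^k$ to each transition. Costs are added componentwise and compared lexicographically, with level 1 the most important. The cost of a trajectory is the sum of the costs of its transitions. The cost of a secure plan $w$, denoted $cost(w)$, is the maximum cost of its trajectories.*

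**Definition 3.2** *For solvable $\mathcal{P}$, let $opt(\mathcal{P})$ be the least cost of a secure plan of any length. Secure plans of this cost are* cheapest, *and $\gamma(\mathcal{P})$ is the least length of a cheapest plan. A secure plan is* admissible *wrt. $b\in\mathbb{N}^k$ if its cost is at most $b$.*

The minimum exists because the lexicographic order on $\mathbb{N}^k$ is a well-order. We call costs *source-determined* if $c(p,a,q)$ does not depend on $q$.

The following folklore observation shows that long plans need both fluent-dependent costs and nondeterministic effects.

**Proposition 3.3** *Let $\mathcal{P}$ be solvable. (i) If costs depend only on the action, then $\gamma(\mathcal{P})<2^n$. (ii) If each action has at most one successor in each state, then $\gamma(\mathcal{P})<n^n$.*

*Proof.* For (i), delete the actions between two positions with $S_i=S_j$. For (ii), delete those between two positions whose prefixes induce the same map $I\to Q$. Both operations preserve security and do not increase the cost. □

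### 3.2 An Example

When both features are present, costs can act as memory.

**Problem 1 [Shared Bill Problem]** *A club meets $N$ times per season. Each season one member joins and stays for two seasons, so there is always a junior and a senior. After each meeting, one of the two pays a bill of 1. Nobody may pay more than $N+1$ in total.*

A trajectory follows one nondeterministically chosen member. If the junior pays $x_i$ in season $i$, then this member pays $x_i+(N-x_{i+1})$ altogether. The budget thus enforces $x_{i+1}\ge x_i-1$, and getting from $x_i=N$ down to $0$ takes $N$ seasons. A loop of $N$ meetings has become a loop of $N^2$ meetings, although no state records $x_i$. Our lower bounds iterate this effect.

### 3.3 Removing Levels by Scaling

Eiter et al. (2003, Section 5.1) merge criteria by scaling. This remains correct in our setting if the factor is large enough.

**Lemma 3.4** *For every solvable $\mathcal{P}$, there is a one-level problem $\mathcal{P}'$ with the same transition system, positive integer costs, and $\gamma(\mathcal{P}')=\gamma(\mathcal{P})$. If the costs of $\mathcal{P}$ are source-determined, so are those of $\mathcal{P}'$.*

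*Proof.* First add a last level on which every transition costs 1. This does not change $\gamma$. Let $k$ be the resulting number of levels, $c^*$ the optimal cost, and $w$ a shortest cheapest plan. Choose an integer $F$ larger than every component of the cost of every trajectory of $w$. Replace each cost $c$ by $\varphi(c)=\sum_j c_jF^{k-j}$.

The map $\varphi$ is additive and preserves the order on vectors with components below $F$. Hence $w$ now costs $\varphi(c^*)$. Every secure plan has a trajectory of old cost $c\ge c^*$, and $c>c^*$ implies $\varphi(c)>\varphi(c^*)$ because the components of $c^*$ are below $F$. Thus $w$ is still cheapest, and every new cheapest plan is an old one. □

## 4. Length of Cheapest Plans

### 4.1 Results

Let $\Gamma(n,m)$ be the supremum of $\gamma(\mathcal{P})$ over all solvable one-level problems with at most $n$ states and at most $m$ actions. By Lemma 3.4, allowing more levels gives the same value.

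**Theorem 4.1 (Arbitrary costs)** *There are constants $\varepsilon>0$ and $n_0$ such that for all $n\ge n_0$ and $m\ge2$,*
$$2^{(mn)^{\varepsilon n}}\ \le\ \Gamma(n,m)\ <\ 2^{(mn)^{4n}}.$$
*The lower bound holds with positive costs. For $m\ge n^2$, they can also be taken source-determined.*

**Theorem 4.2 (Bounded costs)** *Let $W\ge1$ be an integer.*

*(i) Every solvable problem with $n$ states, $k$ levels, and cost components at most $W$ satisfies*
$$\log\gamma(\mathcal{P})\le(n+1)^k(n+\log W+2).$$

*(ii) For each fixed $k\ge1$ and all sufficiently large $n$, some such problem with $O(nW)$ actions satisfies $\log\gamma(\mathcal{P})=\Omega(n^k(n+\log W))$. The constants depend only on $k$.*

We prove the upper bounds here and the lower bounds in Section 5.3. For a secure plan $a_1\cdots a_\ell$ and $q\in S_i$, let $v_i(q)$ be the maximum cost of a trajectory for $a_1\cdots a_i$ that ends in $q$.

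### 4.2 A Bound Independent of the Size of the Costs

Position $i$ is *dominated* by a position $j>i$ if $S_i=S_j$ and $v_i(q)\le v_j(q)$ for all $q\in S_i$. In this case, deleting $a_{i+1}\cdots a_j$ leaves a secure plan of no higher cost. A shortest cheapest plan therefore has no dominated position.

**Lemma 4.3** *Suppose that at most $d\ge1$ distinct nonzero costs occur on transitions. Then every secure plan without a dominated position has length less than $2^{(dn^2+1)^n}$.*

*Proof.* Consider the layered digraph whose layer $i$ consists of the vertices $(q,i)$ with $q\in S_i$. It has an edge from $(p,i-1)$ to $(q,i)$, of cost $c(p,a_i,q)$, whenever $(p,a_i,q)\in\Delta$. We write $v(z)=v_i(q)$ for a vertex $z=(q,i)$.

An interval $[s,t]$ of positions has *length* $t-s$. Its *width* is the maximum number of vertex-disjoint paths from layer $s$ to layer $t$. Let $\lambda_n=2$ and $\lambda_{r-1}=\lambda_r^{dn^2+1}$. We show, by descending induction on $r$, that
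$$\text{every interval of length at least }\lambda_r-2\text{ has width at most }r. \tag{1}$$
The whole plan has width at least 1, so the case $r=0$ proves the lemma.

For $r=n$, statement (1) is clear. Assume it for some $r\ge1$, and put $\lambda=\lambda_r$ and $T=\lambda^{dn^2}$, so that $\lambda_{r-1}=T\lambda$. Suppose that an interval $[s,t]$ of length at least $T\lambda-2$ has $r$ disjoint paths $\pi_1,\dots,\pi_r$. We will find a dominated position.

For $i=0,\dots,T$, let $J_i$ be the interval of length $\lambda-2$ that starts at $s+i(\lambda-1)$, and let $e_i$ be its last position. These intervals are pairwise disjoint. Since $T\ge\lambda$, they lie in $[s,t]$.

By (1) and Menger's theorem, some set of at most $r$ vertices in the layers of $J_i$ meets every path from the first to the last layer of $J_i$. As the paths $\pi_h$ are disjoint, this set consists of exactly one vertex $z_{i,h}$ on each $\pi_h$.

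Let $A_i(h,q)$ be the maximum cost of a path from $z_{i,h}$ to $(q,e_i)$, and let it be undefined if there is no such path. Such a path has at most $\lambda-2$ edges, and its cost is determined by how often each nonzero cost occurs on it. An entry of $A_i$ thus has at most $(\lambda-1)^d+1\le\lambda^d$ possible values. There are at most $\lambda^{drn}\le T$ possible tables, so $A_i=A_j$ for some $i<j$.

Every trajectory that reaches layer $e_i$ passes through some $z_{i,h}$. Hence $q\in S_{e_i}$ iff some $A_i(h,q)$ is defined, and in that case
$$v_{e_i}(q)=\max_h\,\bigl(v(z_{i,h})+A_i(h,q)\bigr),$$
where the maximum ranges over the defined entries. The same holds for $j$. Finally, $\pi_h$ leads from $z_{i,h}$ to $z_{j,h}$ at nonnegative cost, so $v(z_{i,h})\le v(z_{j,h})$. It follows that $e_i$ is dominated by $e_j$, a contradiction. □

Taking $d=mn^2$ gives the upper bound of Theorem 4.1, since $mn^4+1\le(mn)^4$ for $m\ge2$.

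### 4.3 A Bound for Small Costs

The next lemma is a standard truncation argument (cf. Section 7), adapted to levels.

**Lemma 4.4** *Let $k\ge1$. If an admissible plan wrt. $b$ exists, then one of length less than $\prod_j(b_j+3)^n$ exists. Existence, optionally with a prescribed first action, is decidable in space polynomial in the size of $\mathcal{P}$ and $b$.*

*Proof.* Let $\bar c_j=\min(c_j,b_j+1)$. For every $y\in\mathbb{N}^k$, we have $c+y\le b$ iff $\bar c+y\le b$, because each component of the two sums compares with $b_j$ in the same way.

If two positions of an admissible plan have the same occupied states and the same truncated values $\overline{v_i(q)}$, we may therefore delete the actions between them. There are at most $(1+\prod_j(b_j+2))^n\le\prod_j(b_j+3)^n$ such configurations.

For the decision procedure, guess the plan action by action, and store $S_i$ and one truncated vector $u_i(q)$ for each $q\in S_i$. Start with $u_0=0$, and let $u_{i+1}(q)$ be the truncation of $\max_p(u_i(p)+c(p,a_{i+1},q))$. By induction, $u_i(q)+y\le b$ iff $v_i(q)+y\le b$, for all $y$. So security and admissibility can be checked from the stored data, and Savitch's theorem removes the guessing. □

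*Proof of Theorem 4.2(i).* Let $\mathcal{P}_j$ be $\mathcal{P}$ restricted to its first $j$ levels. If $opt(\mathcal{P})=(b_1,\dots,b_k)$, then $opt(\mathcal{P}_j)=(b_1,\dots,b_j)$. Evaluating a shortest cheapest plan for $\mathcal{P}_j$ in $\mathcal{P}_{j+1}$ gives $b_{j+1}\le W\gamma(\mathcal{P}_j)$.

Put $\omega=\log W+2$ and $\mu_j=(n+1)^j(n+\omega)$. We show that $\gamma(\mathcal{P}_j)\le2^{\mu_j-\omega}$. For $j=0$, this is Proposition 3.3(i). If it holds for all $i\le j$, then $b_{i+1}+3\le2^{\mu_i}/4+3\le2^{\mu_i}$ for these $i$. By Lemma 4.4,
$$\log\gamma(\mathcal{P}_{j+1})\le n\sum_{i=0}^{j}\mu_i=\mu_{j+1}-\mu_0\le\mu_{j+1}-\omega.\qquad\square$$

## 5. Transformation of Counter Programs

We now show how a problem whose cheapest plans are long can drive a program with large counters, at the expense of a few states and one more level.

### 5.1 Clocks and Counter Programs

**Definition 5.1** *A* clock *$\mathcal{C}$ is a solvable problem with one initial state $\iota$, one goal state $g$, and a designated set of actions called* ticks*, such that every cheapest plan contains a tick. By $N(\mathcal{C})$ we denote the least number of occurrences of ticks in a cheapest plan.*

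Clearly, $\gamma(\mathcal{C})\ge N(\mathcal{C})$.

**The binary clock.** The clock $\mathcal{B}_r$ has no levels. Its states are $\iota$, $g$, and $(i,0),(i,1)$ for $1\le i\le r$. One action leads from $\iota$ to all $(i,0)$. A tick $\mathtt{inc}_i$ maps $(h,1)$ to $(h,0)$ for $h<i$, maps $(i,0)$ to $(i,1)$, and fixes $(h,0)$ and $(h,1)$ for $h>i$. A further tick maps each $(i,1)$ to $g$. The only secure plan counts in binary, so $N(\mathcal{B}_r)=2^r$.

**Counter programs.** A *counter program* $\mathcal{R}$ has counters $x_1,\dots,x_r$, where $r\ge1$, and finitely many locations. Some locations are initial, and one non-initial location $f$ is final. An *instruction* $(p,E,\delta,p')$ leads from location $p$ to location $p'$. Here $\delta\in\{-1,0,1\}^r$, and $E$ is a set of tests of the form $x_h=0$ or $x_h=K$, where $K$ is a parameter.

A *$K$-run* is a path $e_1,\dots,e_t$ of instructions from an initial location to $f$, together with vectors $\mathbf{x}_1,\dots,\mathbf{x}_{t+1}\in\{0,\dots,K\}^r$. We require that $\mathbf{x}_i$ passes the tests of $e_i$ and that $\mathbf{x}_{i+1}=\mathbf{x}_i+\delta_i$, where $\delta_i$ is the update of $e_i$. The *length* of the run is $t$.

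**The odometer.** The program $\mathcal{O}_r$ starts by testing that all counters are $0$ and moving to $\mathtt{up}_1$. For each $h\le r$ it has four more instructions:

- from $\mathtt{up}_h$ to $\mathtt{up}_1$, incrementing $x_h$;
- from $\mathtt{up}_h$ to $\mathtt{down}_h$, testing $x_h=K$;
- from $\mathtt{down}_h$ to itself, decrementing $x_h$;
- from $\mathtt{down}_h$ to $\mathtt{up}_{h+1}$, testing $x_h=0$.

The final location is $\mathtt{up}_{r+1}$. For each $K\ge1$ there is exactly one $K$-run. It visits $\mathtt{up}_1$ with all $(K+1)^r$ counter vectors.

**Spanning sets.** A finite set $U\subseteq\mathbb{N}$ with maximum $M\ge1$ is *$N$-spanning* if every integer in $[0,NM]$ is a sum of $N$ elements of $U$, with repetitions allowed. For example, $\{0,\dots,M\}$ is $N$-spanning for every $N$.

### 5.2 The Transformation

Let $\mathcal{C}$ be a clock with states $Q$ and $k$ levels, let $\mathcal{R}$ be a counter program, and let $U$ be $N(\mathcal{C})$-spanning with maximum $M$. We define a problem $\mathcal{C}[\mathcal{R},U]$ with $k+1$ levels. We call a cost on the new last level a *price*.

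For $u\in U$, put $u^+=u$ and $u^-=M-u$. Similarly, put $x_h^+=x_h$ and $x_h^-=K-x_h$, so that each test has the form $x_h^s=0$ with a sign $s\in\{+,-\}$.

The states are those of $Q$ together with the following new ones:

- the initial state $\iota'$ and the goal state $g'$;
- the locations of $\mathcal{R}$, and an extra location $p^\circ$ for each initial location $p$;
- pointers $\mathtt{ptr}_0,\dots,\mathtt{ptr}_r$;
- states $\mathtt{new}_{h,s}$, $\mathtt{old}_{h,s}$, and $\mathtt{flag}_{h,s}$ for each counter $h$ and sign $s$.

We say that a state *stays* if it has a loop of cost zero. The state $g'$ stays under every action. All other transitions are listed below, and they cost zero unless stated otherwise.

**Step 1 (Start):** For each initial location $p$, the action $\mathtt{start}_p$ leads from $\iota'$ to each of $p^\circ$, $\iota$, and $\mathtt{ptr}_0$.

**Step 2 (Clock actions):** Each action of $\mathcal{C}$ keeps its transitions and their costs on the first $k$ levels. If it is a tick, it maps $\mathtt{ptr}_0$ to $\mathtt{ptr}_1$. Otherwise $\mathtt{ptr}_0$ stays. All locations and all $\mathtt{new}$, $\mathtt{old}$, and $\mathtt{flag}$ states stay.

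**Step 3 (Bills):** For each counter $h$ and each $u\in U$, the action $\mathtt{add}_{h,u}$ maps $\mathtt{ptr}_h$ to $\mathtt{ptr}_{(h+1)\bmod(r+1)}$. For both signs $s$, it has the transitions

- $\mathtt{new}_{h,s}\to\mathtt{new}_{h,s}$ at price $u^s$;
- $\mathtt{new}_{h,s}\to\mathtt{flag}_{h,s}$ at price $u^s$, provided that $u^s>0$;
- $\mathtt{old}_{h,s}\to\mathtt{old}_{h,s}$ at price $u^{-s}$.

All states of $Q$, all locations, all flags, and the $\mathtt{new}$ and $\mathtt{old}$ states of the other counters stay.

**Step 4 (Instructions):** Each instruction $(p,E,\delta,p')$ of $\mathcal{R}$ is an action. So is $\mathtt{load}_p=(p^\circ,\emptyset,0,p)$ for each initial location $p$. An action $(p,E,\delta,p')$ leads from $p$ to both $p'$ and $\iota$, and $\mathtt{ptr}_0$ stays. For all $h$ and $s$, it has the transitions

- $g\to\mathtt{new}_{h,s}$;
- $\mathtt{new}_{h,s}\to\mathtt{old}_{h,s}$ at price $1+s\delta_h$;
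- $\mathtt{old}_{h,s}\to g'$;
- $\mathtt{flag}_{h,s}\to g'$, provided that the test $x_h^s=0$ is not in $E$.

**Step 5 (Stop):** The action $\mathtt{stop}$ maps $f$, $\mathtt{ptr}_0$, $g$, and all $\mathtt{new}$, $\mathtt{old}$, and $\mathtt{flag}$ states to $g'$.

The ticks of the new problem are the instructions of $\mathcal{R}$. If $|\mathcal{R}|$ counts counters, locations, and instructions, then we have added $O(|\mathcal{R}|)$ states and $O(|\mathcal{R}|)+r|U|$ actions. Prices are at most $\max(M,2)$, and source-determined costs remain so.

**Theorem 5.2 (Run correspondence)** *Let $N=N(\mathcal{C})$ and $K=NM$, and suppose that $\mathcal{R}$ has a $K$-run. Then $\mathcal{C}[\mathcal{R},U]$ is a clock with optimal cost $(opt(\mathcal{C}),K+1)$. The instruction sequences that its cheapest plans execute before $\mathtt{stop}$ are exactly those of the $K$-runs. In particular, $N(\mathcal{C}[\mathcal{R},U])$ is the least length of a $K$-run.*

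*Proof. Secure plans:* Between the first action and $\mathtt{stop}$, exactly one location and one pointer are occupied. After $\mathtt{stop}$, only $g'$ is occupied, so later actions are irrelevant and we omit them. Within $Q$, the actions of Steps 4 and 5 are executable only in $g$. A secure plan therefore has the form
$$\mathtt{start}_p\ \rho_0\ \mathtt{load}_p\ \rho_1\ e_1\ \rho_2\ \cdots\ e_t\ \rho_{t+1}\ \mathtt{stop}, \tag{2}$$
where $e_1,\dots,e_t$ is a path from $p$ to $f$, and $t\ge1$. Each *round* $\rho_i$ arises from a secure plan $w_i$ for $\mathcal{C}$ by inserting, after every tick, a block $\mathtt{add}_{1,u_1}\cdots\mathtt{add}_{r,u_r}$. The numbers $u_h$ may vary from block to block.

Let $N_i$ be the number of ticks in $w_i$. Let $y_{i,h}^s$ be the sum of $u^s$ over all occurrences of actions $\mathtt{add}_{h,u}$ in $\rho_i$. Then
$$y_{i,h}^++y_{i,h}^-=N_iM. \tag{3}$$
No flag is occupied at the end of $\rho_0$. For $i\ge1$, the state $\mathtt{flag}_{h,s}$ is occupied at the end of $\rho_i$ iff $y_{i,h}^s>0$. Hence a word of form (2) is secure iff $y_{i,h}^s=0$ for every $i\le t$ and every test $x_h^s=0$ of $e_i$.

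*Costs:* A trajectory that never enters $Q$ costs zero. Any other trajectory enters $\iota$ at the start of some round $\rho_i$, having paid nothing so far. It follows a trajectory of $w_i$ to $g$, and then leaves $Q$ for good and pays only prices. Its possible continuations do not depend on how it reached $g$. The plan therefore costs
$$\max_{0\le i\le t+1}\,(cost(w_i),D_i),$$
where $D_i$ is the largest total price payable after round $i$.

To determine $D_i$, note that the trajectory spends the next round in some $\mathtt{new}_{h,s}$ and the round after that in $\mathtt{old}_{h,s}$, as far as these rounds exist. Leaving early through a flag is never more expensive. Thus $D_{t+1}=0$, $D_t=\max_{h,s}y_{t+1,h}^s$, and
$$D_{i-1}=\max_{h,s}\,\bigl(y_{i,h}^s+1+s\delta_{i,h}+y_{i+1,h}^{-s}\bigr)\qquad(1\le i\le t). \tag{4}$$

*From runs to plans:* Given a $K$-run, let every $w_i$ be a cheapest plan for $\mathcal{C}$ with exactly $N$ ticks. As $U$ is $N$-spanning, we can choose the blocks so that $y_{i,h}^+=\mathbf{x}_{i,h}$ for all $i\ge1$. By (3), $y_{i,h}^-=K-\mathbf{x}_{i,h}$. The plan is secure, every term in (4) equals $K+1$, and $D_t\le K$. Its cost is $(opt(\mathcal{C}),K+1)$.

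*From plans to runs:* Consider a secure plan of cost at most $(opt(\mathcal{C}),K+1)$. Every $w_i$ is then cheapest for $\mathcal{C}$, so $N_i\ge N$ and $D_i\le K+1$ for all $i$. For $1\le i\le t$ and any $h$, add the two terms of (4) for $s=+$ and $s=-$. By (3), we get
$$N_iM+N_{i+1}M+2\le2K+2.$$
Consequently $N_i=N_{i+1}=N$, and both terms equal $K+1$. So the plan costs exactly $(opt(\mathcal{C}),K+1)$.

Put $\mathbf{x}_{i,h}=y_{i,h}^+\in\{0,\dots,K\}$. The equation for $s=+$ reads $\mathbf{x}_{i+1,h}=\mathbf{x}_{i,h}+\delta_{i,h}$. The tests hold because the plan is secure. We have obtained a $K$-run. □

For the odometer, the theorem yields
$$N(\mathcal{C}[\mathcal{O}_r,U])\ \ge\ (N(\mathcal{C})\cdot M)^r. \tag{5}$$

### 5.3 Lower Bounds

*Proof of Theorem 4.2(ii).* Start with $\mathcal{B}_r$. Apply the transformation with $\mathcal{O}_r$ and $U=\{0,\dots,W\}$ once, and then $k-1$ times with $\mathcal{O}_r$ and $U=\{0,1\}$. The result has $k$ levels, $O(kr)$ states, and $O(kr+rW)$ actions. By (5), it satisfies $\log\gamma\ge r^k(r+\log W)$.

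Cost components are at most $\max(W,2)$. If $W=1$, split every step in two. A transition of cost $c$ into $q$ now pays the componentwise minimum $c'$ of $c$ and $(1,\dots,1)$, and leads to a new state $(q,c-c')$. A new action then leads to $q$ at cost $c-c'$. This multiplies the number of states by at most $2^k+1$ and doubles $\gamma$. In both cases, we may take $r=\Theta(n)$. □

To reach the bound of Theorem 4.1, each application of the transformation must raise $N$ to a large power while adding only a constant number of states. This is achieved by a sparse spanning set.

**Lemma 5.3** *If $d\ge2$ and $N\ge4d^2$, then there is an $N$-spanning set with at most $2d+2$ elements and maximum $M\ge N^{d/2}$.*

*Proof.* Let $\beta=\lfloor N/(2d)\rfloor+1$, so that $\beta>\sqrt N$. Put $M=\beta^d$ and
$$U=\{0,M\}\cup\{\beta^i,\ M-\beta^i : 0\le i<d\}.$$
An integer $x\in[0,NM/2]$ is a sum of at most $N/2$ copies of $M$ and a remainder below $M$. Written in base $\beta$, the remainder is a sum of at most $d(\beta-1)\le N/2$ powers $\beta^i$. Pad with zeros to obtain $N$ summands. For $x>NM/2$, represent $NM-x$ and replace every summand $u$ by $M-u$. □

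For $d\ge2$, define
$$\mathcal{T}_{d,1}=\mathcal{B}_1[\mathcal{O}_2,\{0,\dots,2d\}],\qquad \mathcal{T}_{d,j+1}=\mathcal{T}_{d,j}[\mathcal{O}_1,U_j],$$
where $U_j$ is the set given by Lemma 5.3 for $N=N(\mathcal{T}_{d,j})$. By (5), $N(\mathcal{T}_{d,1})\ge4d^2$ and $N(\mathcal{T}_{d,j+1})\ge N(\mathcal{T}_{d,j})^{d/2}$, so the lemma applies at each stage. We obtain
$$\log N(\mathcal{T}_{d,j})\ge(d/2)^{j-1}. \tag{6}$$
For an absolute constant $\alpha$, the clock $\mathcal{T}_{d,j}$ has at most $\alpha j$ states and at most $\alpha jd$ actions. Its costs are source-determined.

*Proof of the lower bound in Theorem 4.1.* Suppose first that $m\ge n^2$. Take $j=\lfloor n/\alpha\rfloor$ and $d=\lfloor m/n\rfloor\ge\sqrt m/2$. Then $\mathcal{T}_{d,j}$ has at most $n$ states and $m$ actions. For large $n$, inequality (6) gives
$$\log\gamma(\mathcal{T}_{d,j})\ge(\sqrt m/4)^{j-1}\ge m^{(j-1)/4},$$
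which is $(mn)^{\Omega(n)}$ because $m\ge(mn)^{2/3}$.

Suppose next that $2\le m<n^2$. By Lemma A.1 in the Appendix and (6), there is a problem with two actions, $O(j)$ states, and $\log\gamma\ge(j/2)^{j-1}$. For a suitable $j=\Theta(n)$, this is $n^{\Omega(n)}$. It is also $(mn)^{\Omega(n)}$, because $n>(mn)^{1/3}$.

In both cases, Lemma 3.4 yields a one-level problem with positive costs. □

## 6. Computational Complexity

### 6.1 Problem Setting

The input lists all states, actions, transitions, and cost vectors, with numbers in binary. The number $k\ge1$ of levels is part of the input, and plan length is unrestricted. We consider two tasks.

**Admissible Planning:** Given $\mathcal{P}$ and $b\in\mathbb{N}^k$, decide whether an admissible plan wrt. $b$ exists.

**Optimal Planning:** Given $\mathcal{P}$ and an action $a$, decide whether some cheapest plan begins with $a$.

The second task asks for just one action, so its difficulty cannot be blamed on the size of the output.

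### 6.2 Results

**Proposition 6.1 (Complexity of admissible planning)** *Admissible Planning is PSPACE-complete.*

*Proof. Membership* is Lemma 4.4. *Hardness* holds even with zero costs. The secure plans for a disjoint union of complete deterministic automata are the words accepted by all of them, and deciding whether such a word exists is PSPACE-complete (Kozen, 1977). □

**Theorem 6.2 (Complexity of optimal planning)** *(i) Optimal Planning is EXPSPACE-complete. Hardness holds for source-determined costs with components in $\{0,1,2\}$. (ii) It is in PSPACE if the number of levels is fixed, and also if the number of states is fixed.*

*Proof. Membership:* Let $W\ge1$ bound the cost components, and let $L$ be the smaller of the bounds on $\gamma$ from Lemma 4.3 and Theorem 4.2(i). If $\mathcal{P}$ is solvable, then $opt(\mathcal{P})\in\{0,\dots,WL\}^k$. Enumerate these vectors in lexicographic order and test each by Lemma 4.4. The first one that admits a plan is $opt(\mathcal{P})$, and one more test with prescribed first action gives the answer. If none admits a plan, reject.

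This takes space polynomial in the input size and $\log L$. By Theorem 4.2(i), $\log L$ is at most exponential, and it is polynomial for fixed $k$. By Lemma 4.3, it is polynomial for fixed $n$.

*Hardness:* We use the standard simulation of Turing machines by counter machines, in which the two halves of the tape are stored as numbers (Fischer, Meyer, & Rosenberg, 1968). For a language in EXPSPACE and an input $z$, it provides in polynomial time a deterministic counter machine with increments, decrements, and zero tests, and a number $h$ polynomial in $|z|$, with the following property. Started with zero counters, the machine halts, keeps its counters below $2^{2^h}$, and accepts iff $z$ is in the language.

Let $\mathcal{R}_z$ consist of two copies of this machine. They are entered from initial locations $\mathtt{yes}$ and $\mathtt{no}$, by instructions testing that all counters are zero. The first copy proceeds to the final location only on acceptance, and the second only on rejection. For every $K\ge2^{2^h}$, there is exactly one $K$-run, and it starts in $\mathtt{yes}$ iff $z$ is in the language.

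Define
$$\mathcal{C}_0=\mathcal{B}_1,\qquad\mathcal{C}_{i+1}=\mathcal{C}_i[\mathcal{O}_2,\{0,1\}]. \tag{7}$$
The clock $\mathcal{C}_i$ has $i$ levels and $O(i+1)$ states and actions. By (5), $N(\mathcal{C}_i)\ge2^{2^i}$. The problem $\mathcal{C}_h[\mathcal{R}_z,\{0,1\}]$ is constructible in polynomial time, since the construction does not use the value of $N(\mathcal{C}_h)$. By Theorem 5.2, its cheapest plans begin with $\mathtt{start}_{\mathtt{yes}}$ if $z$ is in the language, and with $\mathtt{start}_{\mathtt{no}}$ otherwise. □

Since PSPACE $\ne$ EXPSPACE, no polynomial-space procedure solves Optimal Planning by polynomial-size calls to Admissible Planning. In particular, the binary search that Eiter et al. (2003, Theorem 4.5) use for polynomial plan length has no polynomial counterpart here. Scaling fails as well, even if one may redesign the states.

**Corollary 6.3 (Levels cannot be compiled away)** *Let $\mathcal{C}_k$ be as in (7). Let $\mathcal{P}'$ be a solvable one-level problem with $n'$ states and costs at most $W'\ge1$, all of whose cheapest plans are cheapest plans for $\mathcal{C}_k$. Then*
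$$(n'+1)(n'+\log W'+2)\ge2^k.$$

*Proof.* We have $\gamma(\mathcal{P}')\ge N(\mathcal{C}_k)\ge2^{2^k}$. Apply Theorem 4.2(i) to $\mathcal{P}'$. □

Thus $\mathcal{P}'$ needs exponentially many states or costs with exponentially many bits.

We remark that our bounds are in terms of the number of states. For succinct descriptions with unrestrictedly many fluents, conformant plan existence is already EXPSPACE-complete (Haslum & Jonsson, 1999). Theorem 6.2 shows that optimal planning reaches this complexity with logarithmically many fluents.

## 7. Related Work

Criterion ($\gamma$), scaling, and the two extensions studied here are taken from Eiter et al. (2003). For classical planning, shortest cost-optimal plans were considered by Katz, Röger, and Helmert (2022), and state-dependent costs by Speck, Borukhson, Mattmüller, and Nebel (2021). In that setting there is only one trajectory, and a cheapest plan need not repeat a state.

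The closest model with several trajectories is that of Fominykh, Martyugin, and Volkov (2013). They charge a reset word of a deterministic weighted automaton with its worst run, and prove that synchronization within a budget is PSPACE-complete. Proposition 3.3(ii) shows that doubly exponential lengths do not occur in their setting.

Truncating weight vectors at a threshold, as in Lemma 4.4, is standard for automata with nonnegative weights; see Almagor, Boker, and Kupferman (2022). We claim no novelty for this technique or for the one-level case of Proposition 6.1. The length bounds obtained in this way grow with the costs. We know of no earlier cost-independent bound on the length of cheapest plans in this model, and of no lower bounds matching those of Section 4.

Domination between cost vectors is used for energy games with partial observation (Degorre, Doyen, Gentilini, Raskin, & Toruńczyk, 2010). There, weights have both signs, termination follows from Dickson's lemma, and the fixed initial credit problem is Ackermann-complete (Pérez, 2017). Lemma 4.3 shows that with costs of one sign, a dominated position appears within doubly exponentially many steps. Cutting between separators of equal size that are joined by disjoint paths is familiar from graph minor theory (Lagergren, 1998). Flows through layered graphs generated by words are studied, for a different objective, by Gimbert, Mascle, and Totzke (2025).

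Our transformation also builds on known ideas. Checking a counter computation by the weights of competing runs underlies undecidability proofs for weighted automata (Almagor et al., 2022; Degorre et al., 2010). Complementary counters and repeated squaring go back to Lipton (1976). What we add is a way of obtaining exact bounded counters from nonnegative costs alone, where the bound is supplied by the optimality of an inner plan. This is what separates optimal from admissible planning.

## 8. Conclusion and Outlook

We have determined, up to constant factors in the exponents, how long a shortest cheapest secure plan can be when nonnegative costs depend on fluents and the worst trajectory is charged. The length can be doubly exponential in the number of states, and no choice of costs or levels pushes it beyond $2^{(mn)^{4n}}$. With arbitrarily many levels, optimal planning on explicit state spaces is EXPSPACE-complete, while admissible planning remains in PSPACE.

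Several questions remain. The constant in the top exponent of Theorem 4.1 is not determined. Our two-action construction uses costs that depend on the successor state, and we do not know whether source-determined costs give the same bound with two actions. Finally, it would be useful to identify restrictions on nondeterminism, weaker than that of Proposition 3.3(ii), under which cheapest plans have singly exponential length.

## Appendix A. Two Actions

**Lemma A.1** *For every $j\ge2$, there is a solvable problem with two actions, $O(j)$ states, and $\gamma\ge N(\mathcal{T}_{j,j})$.*

*Proof.* Let $\mathcal{T}=\mathcal{T}_{j,j}$, with initial state $\iota$ and goal state $g$. Add a non-goal state $\bot$ that stays under all actions. Wherever an action is not executable, add a zero-cost transition to $\bot$. Secure plans and their costs do not change, and a word is now secure iff all its trajectories end in $g$. Let $Q$ be the resulting set of states.

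*Naming the actions.* We name actions by pairs $(x,y)\in X\times Y$, with $|X|,|Y|=O(j)$. The actions $\mathtt{add}_{h,u}$ with $0<u<M$ that belong to the same stage and counter share their name $x$ and are distinguished by $y$. Every other action has its own $x$. By allowing several names for an action, we ensure that every pair names one. Steps 1–5 give the following properties.

- (a) Apart from their costs, the transitions of $(x,y)$ depend only on $x$.
- (b) Each $x$ has a list of at most six *priced* transitions. Its other transitions cost zero for every $y$.
- (c) The set $H$ of pairs $(p,q)$ joined by some transition has size $O(j)$, since each stage contributes a constant number of pairs.

*One graph for all actions.* Define a weighted digraph $A$ on a vertex set $Z\supseteq Q$ of size $\nu=O(j)$ as follows.

- For each $e=(p,q)\in H$, it has a zero-cost path $p\to e_1\to e_2\to e_3\to q$ through three new vertices.
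- If $(p,q)$ is the $i$-th priced transition of $x$, it has for every $y$ the path $p\to[x,i]_1\to[y,i]_2\to[x,i]_3\to q$. The second edge carries the cost of this transition under $(x,y)$, and the other edges cost zero. Vertices with equal names are identified.

Let $Z_{x,y}$ consist of $Q$, the vertices $e_1,e_2,e_3$ for all unpriced transitions $e$ of $x$, and all vertices $[x,i]_1,[y,i]_2,[x,i]_3$. The four-edge paths that start in $Q$ and remain in $Z_{x,y}$ correspond exactly to the transitions of $(x,y)$, with the same costs. Whether a vertex belongs to $Z_{x,y}$ is *decided by* $y$ for vertices of the form $[y',i]_2$, and by $x$ for all others.

*A problem with six actions.* Identify $Z$ with $\{0,\dots,\nu-1\}$. The states are the disjoint union of $Z$, $X$, $Y$, a cycle of $4(\nu+1)$ *phases* numbered from 0, a set of *marks* $Z\times\{\mathtt{keep},\mathtt{drop}\}$, and a goal state $\partial$ that stays under all actions. The initial states are $\iota$, one element of $X$, one element of $Y$, and phase 0. We add a new *most* important level. The transitions are as follows, with cost zero unless stated otherwise.

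- $\mathtt{nextX}$ permutes $X$ cyclically, while $Z$, $Y$, and phase 0 stay. The action $\mathtt{nextY}$ is symmetric.
- $\mathtt{step}$ advances each phase divisible by $\nu+1$. Each $z\in Z$ moves along all its edges in $A$, at their costs, and also to $\partial$. Each element of $X\cup Y$ stays and also moves to one mark for every $z$ whose membership it decides. This mark is $(z,\mathtt{keep})$ if $z$ is a member, and $(z,\mathtt{drop})$ otherwise.
- $\mathtt{keep}$ and $\mathtt{drop}$ advance all other phases, while $X$ and $Y$ stay. For $z>0$, both map $z$ to $z-1$ and each mark $(z,\kappa)$ to $(z-1,\kappa)$. The vertex $0$ moves to $\nu-1$ under $\mathtt{keep}$, and to $\partial$ under $\mathtt{drop}$. The mark $(0,\kappa)$ moves to $\partial$ under the action $\kappa$ only.
- $\mathtt{end}$ maps $X$, $Y$, phase 0, and $g$ to $\partial$. The transition from $g$ costs 1 on the new level.

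In phase 0, a plan can select any pair $(x,y)$. After each $\mathtt{step}$, the marks dictate the next $\nu$ actions. These consume all marks, return the vertices of $Z_{x,y}$ to their places, and send the other vertices to $\partial$. One full cycle of phases thus executes the action $(x,y)$ of $\mathcal{T}$, with some additional trajectories ending in $\partial$.

It follows that the secure plans, up to their first $\mathtt{end}$, are exactly the encodings of secure plans $w$ for $\mathcal{T}$. The trajectories that simulate those of $w$ pay 1 on the new level, and at least one of them exists. All other trajectories pay 0 there. An encoding of $w$ therefore costs $(1,cost(w))$. Hence every cheapest plan encodes a cheapest plan for $\mathcal{T}$ and has length at least $N(\mathcal{T})$.

*From six actions to two.* Encode the six actions by three-bit words. Pair each state with the at most two bits read so far, and perform the encoded transition on the third bit. Initial and goal states carry the empty bit string. This multiplies the number of states by 7 and $\gamma$ by 3. □
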